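\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\acc}{\operatorname{acc}}

\begin{document}

\title{\textbf{Optimal Community Detection without Seeds in Slowly Growing Multi-Layer Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse networks with many communities have a range of degrees, below the Kesten--Stigum bound, in which the communities can be detected but no efficient method is known. A multi-layer network whose layers share their degree parameters and block matrix inherits this gap. We show that layer-specific degree parameters can remove it. We study a Poisson multi-layer blockmodel with $K$ symmetric communities, in which cohorts of nodes enter at known times and each node spreads an expected degree of at most $d$ over a fixed number of consecutive layers. The cohort sizes grow subexponentially and have summable reciprocals. Suppose that no layer carries more than a small constant share of a node's degree. Then, for almost every $d$, a linear-time algorithm that knows the parameters but no community label comes within any $\epsilon$ of the best accuracy of any estimator. This accuracy is given by a variational formula, and for large $K$ it is close to one far below the Kesten--Stigum bound. With polynomially growing cohorts, this happens at degrees for which all polynomials of degree $N^{c}$ fail, where $N$ is the number of nodes. The main tool is a renewal lemma that keeps belief propagation accurate over an unbounded number of layers.
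\end{abstract}

\section{Introduction}

The entities in a multi-layer network are seldom equally active in all of its layers. This is plainest when the layers are successive periods of time. Authors begin and end their careers, legislators serve a limited number of terms, and the population often grows from a small founding group. Paul and Chen (2016) distinguished two null models for such data. In the shared degree (SD) model a node has one degree parameter, and in the independent degree (ID) model it has one in each layer. They asked which model serves community detection better, and their simulations favored SD methods in sparse networks. Later theory has treated layer-specific degrees as a nuisance to be removed (Agterberg et al., 2022), or has studied thresholds in models without them (Lei et al., 2023; Gong et al., 2026). Here we ask whether the way degrees are spread over the layers can change the computational difficulty of community detection.

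Consider first a single layer with $K$ symmetric communities, average degree $d$ and signal strength $\lambda$. Decelle et al.\ (2011) predicted that efficient detection is possible exactly above the Kesten--Stigum (KS) bound $d\lambda^2=1$. They also predicted that detection with unlimited computation is governed by a different threshold, defined through the Bethe functional. Efficient algorithms do reach the KS bound (Abbe and Sandon, 2018), and exhaustive search can go below it (Banks et al., 2016; Abbe and Sandon, 2018). Coja-Oghlan et al.\ (2018) established the Bethe threshold for disassortative models. Lower bounds for low-degree polynomials support the prediction that the range between the two thresholds is hard (Hopkins and Steurer, 2017; Sohn and Wein, 2025), although the picture changes when $K$ exceeds $\sqrt N$ (Chin et al., 2025). With shared degrees and a common block matrix the sum of the layers is a sufficient statistic, so the multi-layer problem has the same gap.

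The closest earlier work comes from coding theory. In a spatially coupled system, variables are arranged along a chain and those at one end, the seeds, are revealed. Belief propagation then advances along the chain and reaches the optimal threshold (Kudekar et al., 2013; Kumar et al., 2014), and it can be run in a sliding window (Iyengar et al., 2013). Barbier et al.\ (2018) applied this idea to rank-one matrix estimation, which covers two-community blockmodels with diverging degree. These analyses fix the length of the chain and the number of iterations before the size of the system tends to infinity, so the number of seeds is proportional to $N$. In geometric blockmodels one can avoid seeds by solving a small region and extending the solution (Chen et al., 2016; Abbe et al., 2021; Gaudio et al., 2024). The sharp results of that kind concern logarithmic degrees, where labels can be recovered almost without error.

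A growing network suggests an obvious substitute for seeds, which is to guess the labels of its few founders. The difficulty is what comes next. The information must cross a number of layers far greater than the depth to which the network resembles a tree. At bounded degree a constant fraction of the labels is wrong at every step. Moreover, optimal beliefs about one cohort must use the edges of later layers, so the errors handed to the next step are correlated with its data. The usual analysis of belief propagation does not apply under these conditions.

This paper makes three contributions, all for the symmetric blockmodel with known parameters and entry times.
\begin{itemize}
\item For slowly growing networks with sufficiently spread-out activity, and for almost every $d$, we find the optimal accuracy and attain it up to any $\epsilon$ in linear time with no revealed label. In these networks the statistical and computational thresholds coincide, and they can lie far below the KS bound.
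\item We prove a renewal lemma. If beliefs pass a test that uses no labels, then one of finitely many local rules turns them into better beliefs further along the network, however their errors depend on the edges already used.
\item We show that low-degree polynomials fail in the same networks, under a condition slightly stronger than $d\lambda^2<1$. For polynomial growth this holds up to degree $N^c$. Thus the low-degree method can predict hardness for a multi-layer blockmodel that is solvable in linear time.
\end{itemize}

Section 2 defines the model and the Bethe functional. Section 3 states the results, Section 4 describes the algorithm, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{Growing multi-layer networks}

\subsection{Degree parameters and blockmodel}

The network has $N$ nodes and $M$ layers. The labels $z_i$ are independent and uniform on $\{1,\ldots,K\}$. Given the labels, the edge counts are independent, with
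\begin{equation}
A^{(m)}_{ij}\sim \mathrm{Poisson}\big(\theta_i^{(m)}\theta_j^{(m)}\pi_{z_iz_j}\big),\quad i<j,\qquad \pi_{ql}=1-\lambda+K\lambda I(q=l).
\label{model}
\end{equation}
This is the degree corrected restricted multi-layer blockmodel of Paul and Chen (2016), with a symmetric block matrix. We fix $K\ge2$ and $\lambda\in(-1/(K-1),1)$ with $\lambda\ne0$. The smallest and largest entries of $\pi$, written $\pi_{\min}$ and $\pi_{\max}$, are then positive.

Nodes enter in cohorts. Cohort $x$ has $n_x$ nodes and first appears in layer $x$, so that $N=n_1+\cdots+n_M$. We assume that $n_1\le n_2\le\cdots$ is a fixed sequence of positive integers with
\begin{equation}
\frac{n_{x+1}}{n_x}\to1,\qquad \sum_{x\ge1}\frac1{n_x}<\infty,
\label{growth}
\end{equation}
and we let $M\to\infty$. Examples are $n_x=x^8$, and $n_x=\lceil e^{\sqrt x}\rceil$, for which $M$ is of order $(\log N)^2$.

An \emph{activity profile} is a fixed vector $a=(a_0,\ldots,a_{w-1})$ of positive numbers with sum one. We put $a_k=0$ for all other $k$. A node $i$ of cohort $x_i$ has degree parameters
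\begin{equation}
\theta_i^{(m)}=a_{m-x_i}\sqrt{d/S_m},\qquad S_m=\sum_x a_{m-x}n_x .
\label{theta}
\end{equation}
Its expected degree in layer $m$ is at most $d\,a_{m-x_i}$. Hence every node, founders included, has total expected degree at most $d$. Around a typical node, the aggregate network converges to the same labelled tree as the single-layer blockmodel of degree $d$.

An estimator $\hat z$ sees the layers, the cohorts and the parameters, but no label. Its accuracy is
\[
\acc(\hat z)=\E\,\max_\tau\frac1N\sum_i I\{\tau(\hat z_i)=z_i\},
\]
where $\tau$ ranges over permutations of the labels. Random guessing has limiting accuracy $1/K$.

\subsection{The Bethe functional}

Let $\Delta$ be the simplex of probability vectors on the labels, with vertices $e_q$ and center $p$. Let $\cP$ be the set of probability laws on $\Delta$ with mean $p$. These are the possible laws of the posterior of a uniform label. No information corresponds to $\bot=\delta_p$ and full information to $\top=K^{-1}\sum_q\delta_{e_q}$. A law is \emph{symmetric} if it is invariant under permutations of the labels.

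Given $\mu\in\cP$, draw a uniform label $q$, and then a Poisson$(d)$ number of independent points $y_j$ with law $(\pi y)_q\,\mu(dy)$. The posterior of $q$ is proportional to $\prod_j(\pi y_j)_q$. Let $F_d\mu\in\cP$ be the law of this posterior, and let $\cI_d(\mu)$ be the mutual information between $q$ and the points. With $\Lambda(t)=t\log t$, define a symmetric bilinear form and the Bethe functional by
\begin{equation}
\cE(\mu,\nu)=\iint\Lambda(b^T\pi y)\,\mu(db)\,\nu(dy),\qquad
\cB_d(\mu)=\cI_d(\mu)+\frac d2\,\cE(\top-\mu,\top-\mu).
\end{equation}
Set
\[
\Phi(d)=\min\{\cB_d(\mu):\mu\text{ symmetric},\ F_d\mu=\mu\},\qquad d_*=\inf\{d:\Phi(d)<\cB_d(\bot)\}.
\]
We call $d>0$ \emph{regular} if $d\lambda^2\ne1$ and $\Phi$ has a second order Taylor expansion at $d$. The function $\Phi$ is concave (Lemma 1), so almost every $d$ is regular. For regular $d$ we fix a minimizer $\mu^*$ and put
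\[
\alpha^*(d)=\int\max_q y_q\;\mu^*(dy).
\]

\section{Community detection without seeds}

The first theorem identifies $\alpha^*(d)$ as both the statistical and the computational limit.

\begin{thm}
Let $d$ be regular. There is $a_*=a_*(K,\lambda,d)>0$ such that the following holds in the model (\ref{model})--(\ref{theta}) whenever $\max_ka_k\le a_*$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a randomized algorithm, using $O(N)$ arithmetic operations in expectation, whose output satisfies $\liminf_{M}\acc(\hat z)\ge\alpha^*(d)-\epsilon$.
\item[(b)] Every estimator satisfies $\limsup_M\acc(\hat z)\le\alpha^*(d)$.
\end{enumerate}
\end{thm}

The profile does not depend on $\epsilon$. The constant in the running time depends on $\epsilon$ and on all the fixed parameters. The second theorem gives the threshold and makes the accuracy explicit.

\begin{thm}
Let $d>0$, and let $\max_ka_k$ be small enough in terms of $K,\lambda,d$. If $d>d_*$, a linear-time algorithm has $\liminf\acc(\hat z)>1/K$. If $d<d_*$, every estimator has $\limsup\acc(\hat z)\le1/K$. Moreover,
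\begin{equation}
d_*\le\frac{2\log K}{\cE(\top,\top)},\qquad\text{and}\qquad
1-\alpha^*(d)\le\frac{4\pi_{\max}\log K}{K\lambda^2d}\quad\text{for regular }d.
\label{explicit}
\end{equation}
\end{thm}

The first bound in (\ref{explicit}) is the degree at which Banks et al.\ (2016) showed that exhaustive search succeeds in a single layer. For $K=5$ and $\lambda$ close to $-1/4$ it gives $d_*<14.5$, whereas the KS bound exceeds $16$. For $\lambda=1/(K-1)$ the error is at most $8K\log K/d$, whereas the KS bound is $d=(K-1)^2$.

The third theorem shows that the usual evidence of hardness is present in these networks. Put $s_{ij}=K\,I(z_i=z_j)-1$.

\begin{thm}
Assume $d\lambda^2<\pi_{\min}$. There is $C=C(K,\lambda,d,a)$ with the following property. If $1\le D\le x/w$, and $i\ne j$ belong to cohorts numbered at least $2x$, then every polynomial $f$ of degree at most $D$ in the edge counts satisfies
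\[
(\E[f s_{ij}])^2\le\frac{CD^8}{n_x}\,\E f^2 .
\]
\end{thm}

For $n_x=x^8$, take $x=\lfloor M/\log M\rfloor$. Then polynomials of degree $N^{1/10}$ are asymptotically uncorrelated with $s_{ij}$ for all but a vanishing fraction of the pairs. In contrast, if $\hat z$ labels a fraction $\alpha\ge1/K$ of the nodes correctly, the Cauchy--Schwarz inequality shows that $\{K I(\hat z_i=\hat z_j)-1\}s_{ij}$ has average at least $K(\alpha-1/K)^2$ over pairs.

As an illustration, let $K=1000$ and $\lambda=1/999$, and take a sufficiently spread-out profile. For almost every $d$ between $8\times10^5$ and $9.9\times10^5$, Theorem 3 applies, and yet a linear-time algorithm has accuracy above $93\%$.

\section{Computation}

If $\mu^*=\bot$, random guessing is optimal, so assume $\mu^*\neq\bot$. By symmetry the covariance matrix of $\mu^*$ is $\sigma^2\Pi$, where $\sigma>0$ and $\Pi$ is the projection orthogonal to the constant vectors. The algorithm uses constants $\epsilon_1,\eta,\ell,k,s_0$ and a finite set of rules $\cR$, all chosen in the Appendix. We write $L=8\ell$ and $J=\{2\ell+1,\ldots,6\ell\}$.

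\paragraph{Reserved edges.} Each edge of layer $x+1$ between cohorts $x$ and $x+1$ is reserved for testing, independently with probability $n_x^{-1/2}$. All other edges are \emph{working} edges.

\paragraph{Belief propagation.} A set of \emph{priors at the cut $s$} assigns $h_i\in\Delta$ to each node of the cohorts in $(s-w,s]$. Later nodes have $h_i=p$. On the working edges of layers $s+1,\ldots,s+L$, start all messages at $p$ and run $k$ rounds of
\[
b_{i\to e}(q)\propto h_i(q)\prod_{e'=\{i,j\},\ e'\ne e}(\pi b_{j\to e'})_q .
\]
The belief $b_i$ is given by the same formula with no edge omitted.

\paragraph{The test.} Let $\Sigma_x$ and $C_x$ be the averages of $(b_i-p)(b_i-p)^T$ and $(b_i-p)(e_{z_i}-p)^T$ over cohort $x$. With the Frobenius norm and inner product, the \emph{defect} of the priors is
\begin{equation}
\max\Big\{\max_{x\in s+J}\|\Sigma_x-\sigma^2\Pi\|,\ \max_{x,\,x+1\in s+J}\big|\langle C_x,C_{x+1}\rangle-(K-1)\sigma^4\big|\Big\}.
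\label{defect}
\end{equation}
The matrices $C_x$ involve the labels, but their inner products can be estimated. Let $\bar b_x$ be the average belief in cohort $x$. Given the labels and beliefs, the sum of $(b_i-p)^T(b_j-p)$ over the reserved edges between cohorts $x$ and $x+1$ has mean
\begin{equation}
\frac{d\,a_0a_1n_x^{1/2}n_{x+1}}{S_{x+1}}\Big\{(\bar b_x-p)^T(\bar b_{x+1}-p)+K\lambda\langle C_x,C_{x+1}\rangle\Big\}.
\label{reserve}
\end{equation}
Equating the sum to its mean gives an estimate of $\langle C_x,C_{x+1}\rangle$. The priors \emph{pass} if the resulting estimate of the defect is at most $2\eta$.

\paragraph{Rules.} A \emph{rule} maps priors at $s$ to priors at $s+L$. The new prior of a node is computed from its ball of some fixed radius in the working edges of layers $s+1,\ldots,s+L+\ell$, with cohorts and layers numbered relative to $s$. For each of finitely many tree shapes of this ball, it is a $\Delta$-valued polynomial in the old priors. For all other shapes it is $p$. A rule therefore costs $O(1)$ operations per node.

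\medskip
The algorithm has four steps.
\begin{enumerate}
\item For every possible labelling of the cohorts in $(s_0-w,s_0]$, start a run at the cut $s_0$ whose only candidate is the corresponding set of point mass priors.
\item At a cut $s\le M-L$, keep the first candidate that passes, and record its beliefs on the cohorts in $s+J$. Abandon the run if no candidate passes. Otherwise apply each rule of $\cR$ to the kept priors to obtain the candidates at $s+L$. At the end, retain the first run that was never abandoned, and guess at random if there is none.
\item Repeat Steps 1 and 2 with $s_0+4\ell$ in place of $s_0$. The ranges $s+J$ of the two retained runs are disjoint and adjacent. Going forward in time, permute the labels in each range to maximize the estimate of $\langle C_x,C_{x+1}\rangle$ across its boundary with the previous range.
\item Draw $\hat z_i=q$ with probability proportional to $\exp\{b_i(q)/\epsilon_1\}$. Label the nodes outside the ranges arbitrarily.
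\end{enumerate}
The number of runs is a constant, so the expected cost is $O(N)$.

\section{Discussions, Limitations, and Conclusions}

The choice between shared and independent degrees is usually presented as a trade between bias and variance. Our results show that the spread of degrees over layers also has a computational role. When nodes turn over and the population grows slowly from a small group, a bounded search among the founders leads to optimal community detection in the whole network. No node needs a large expected degree, and no label needs to be revealed.

\subsection*{Limitations}

We treat only the symmetric block matrix, with known parameters and entry times. Theorem 1 excludes a null set of degrees. The constant $a_*$ is not explicit, and the set $\cR$ is obtained by compactness, so we make no claim that the algorithm is practical. The method uses the whole history of the network, and it says nothing about a network first observed at full size or one that grows at a fixed exponential rate. We do not prove that the SD model is hard. Finally, Theorem 3 relies on the founders being many layers away from a typical node. It concerns estimation in a model whose nodes are not exchangeable, and it does not contradict low-degree conjectures stated for permutation invariant testing problems.

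\section{Appendix}

We drop the subscript $d$ when it is fixed. In Sections 6.1 and 6.2 the constants $c,C$ depend only on $K,\lambda,d$. The set $\cP$ is compact in the Wasserstein distance $\dist$.

Write $\mu\preceq\nu$, and say that $\nu$ dominates $\mu$, if $\int g\,d\mu\le\int g\,d\nu$ for all continuous convex $g$. Put $v(\mu)=\int|y-p|^2\mu(dy)$ and $v^*=v(\mu^*)$. A difference $D=\nu-\mu$ of comparable laws is an \emph{increment}. It is positive if $\mu\preceq\nu$, and its size is $\|D\|=|v(\nu)-v(\mu)|$. By Strassen (1965), $\mu\preceq\nu$ holds exactly when there is a coupling $Y\sim\mu$, $Y'\sim\nu$ with $\E[Y'\mid Y]=Y$. In that case $\E|Y'-Y|^2=\|D\|$, and hence
\begin{equation}
\dist(\mu,\nu)\le\|D\|^{1/2},\qquad\Big|\int g\,dD\Big|\le\tfrac12\sup\|\nabla^2g\|\,\|D\|.
\label{taylor}
\end{equation}
In particular, monotone sequences converge, and a law lying between two laws close to $\mu^*$ is itself close to $\mu^*$.

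\subsection{Properties of the Bethe functional}

\begin{lem}
\begin{enumerate}
\item[(i)] $F_d\mu$ is continuous in $\mu$, and increasing in $\mu$ and in $d$.
\item[(ii)] For increments $D,D'$ of the same sign, $0\le\cE(D,D')\le C\|D\|\|D'\|$. For all $\mu,\nu\in\cP$, $|\cE(\mu-\nu,D)|\le C\dist(\mu,\nu)\|D\|$.
\item[(iii)] Along a segment $\mu_t=\mu+tD$ in $\cP$, $\partial_t\cI(\mu_t)=d\,\cE(\top-F\mu_t,D)$. Consequently $\partial_t\cB(\mu_t)=d\,\cE(\mu_t-F\mu_t,D)$.
\item[(iv)] If a symmetric $\mu$ is comparable with $F\mu$, then $F^j\mu$ converges monotonically to a symmetric fixed point $\nu$ with $\cB(\nu)\le\cB(\mu)$.
\item[(v)] $\Phi$ is concave. For every symmetric fixed point $\nu$ of $F_d$ and every $d'\ge0$,
\begin{equation}
\Phi(d')\le\cB_d(\nu)+\tfrac12(d'-d)\{\cE(\top,\top)-\cE(\nu,\nu)\}.
\label{tangent}
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $Z_j=K^{-1}\sum_q\prod_{r\le j}(\pi y_r)_q$, and let $P_j$ be the posterior given $y_1,\ldots,y_j$. Then
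\begin{equation}
\int g\,dF\mu=\sum_{j\ge0}e^{-d}\frac{d^j}{j!}\int Z_j\,g(P_j)\,d\mu^{\otimes j},
\label{series}
\end{equation}
which gives continuity. Suppose $\mu\preceq\nu$. In the experiment for $\nu$, replace each point $Y'$ by a draw of $Y$ given $Y'$ from the coupling above. Since $(\pi y)_q$ is linear in $y$, this produces the experiment for $\mu$. Deleting points at random lowers $d$. Both operations discard information, so they lower the law of the posterior by Jensen's inequality.

(ii) Let $D$ be positive and put $g_D(b)=\int\Lambda(b^T\pi y)D(dy)$. Its second derivative in a direction $u$ is $\int (u^T\pi y)^2/(b^T\pi y)\,D(dy)$. The integrand is convex in $y$, so $g_D$ is convex. By (\ref{taylor}), all derivatives of $g_D$ up to order four are at most $C\|D\|$. The claims follow.

(iii) Let $I_j$ be the information carried by exactly $j$ points and let $F^{(j)}$ be the law of $P_j$. The chain rule gives $I_j-I_{j-1}=\cE(\top-F^{(j-1)},\mu)$, where $\mu$ is the measure used for the last point. Now $I_j$ is symmetric and multilinear in the measures used for the $j$ points, so its derivative along $D$ is $j\,\cE(\top-F^{(j-1)},D)$. Averaging over $j$ proves the claim. The same identity gives $\partial_d\cI_d(\mu)=\cE(\top-F_d\mu,\mu)$.

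(iv) Take $D=F\mu-\mu$. By (i), $F\mu_t-\mu_t$ is an increment with the sign of $D$ for $0\le t\le1$. Thus $\cB(F\mu)\le\cB(\mu)$ by (ii) and (iii). Iterate and pass to the limit.

(v) The formula for $\partial_d\cI_d$ and (i) show that $d'\mapsto\cB_{d'}(\nu)$ is concave. If $F_d\nu=\nu$, its slope at $d$ is $\frac12\{\cE(\top,\top)-\cE(\nu,\nu)\}$. Also $F_{d'}\nu$ is comparable with $\nu$, so $\Phi(d')\le\cB_{d'}(\nu)$ by (iv). This proves (\ref{tangent}). It also shows that $\Phi$ is an infimum of concave functions.
\end{proof}

\begin{lem}
If $d$ is regular, there is $\gamma>0$ such that every symmetric fixed point $\nu\ne\mu^*$ comparable with $\mu^*$ satisfies $\|\nu-\mu^*\|\ge\gamma$ and $\cB(\nu)\ge\Phi(d)+\gamma$.
\end{lem}

\begin{proof}
Applying (\ref{tangent}) to $\mu^*$ gives
\begin{equation}
\Phi'(d)=\tfrac12\{\cE(\top,\top)-\cE(\mu^*,\mu^*)\}.
\label{slope}
\end{equation}
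Put $D=\nu-\mu^*$ and $H=\cE(\nu,\nu)-\cE(\mu^*,\mu^*)=\cE(\nu+\mu^*,D)$. By (\ref{tangent}) and regularity, $\cB(\nu)-\Phi(d)\ge tH/2-Ct^2$ for all small $|t|$. Hence $\cB(\nu)-\Phi(d)\ge cH^2$.

For symmetric $\mu$, the second derivative of $y\mapsto\int\Lambda(b^T\pi y)\mu(db)$ in a direction $u=\Pi u$ is at least $c\int(b^Tu)^2\mu(db)=c\,v(\mu)|u|^2/(K-1)$. The martingale coupling therefore gives $|H|\ge c\{v(\nu)+v^*\}\|D\|$, and so
\begin{equation}
\cB(\nu)-\Phi(d)\ge c\{v(\nu)+v^*\}^2\|D\|^2\ge c\|D\|^4.
\label{quad}
\end{equation}

It remains to bound $\|D\|$ from below. Let $\mu_t=\mu^*+tD$. Differentiate (\ref{series}) twice and apply (\ref{taylor}) in each of the two variables integrated against $D$. The derivatives of $Z_jg(P_j)$ up to order four are at most $C^j\|g\|_{C^4}$, so
\begin{equation}
\Big|\partial_t^2\int g\,dF\mu_t\Big|\le C\|g\|_{C^4}\|D\|^2.
\label{second}
\end{equation}
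Suppose $v^*>0$. The function $\partial_t\cB(\mu_t)=d\,\cE(\mu_t-F\mu_t,D)$ vanishes at $t=0$ and $t=1$. By (\ref{second}) with $g=g_D$, its second derivative is at most $C\|D\|^3$ in absolute value. Thus $\cB(\nu)-\Phi(d)\le C\|D\|^3$, and (\ref{quad}) gives $\|D\|\ge c$.

Suppose instead that $\mu^*=\bot$. A single point $y$ gives the posterior $p+\lambda(y-p)$. So (\ref{series}) and (\ref{second}) give $v(\nu)=v(F\nu)=d\lambda^2v(\nu)+O(v(\nu)^2)$. Since $d\lambda^2\ne1$, again $\|D\|=v(\nu)\ge c$.
\end{proof}

For $0<\kappa<1$, let $U_\kappa\mu$ be the image of $\mu$ under $y\mapsto p+(1-\kappa)(y-p)$. The map $U_\kappa$ is increasing, $U_\kappa\mu\preceq\mu$, and $\dist(U_\kappa\mu,\mu)\le\kappa$.

\begin{lem}
If $\mu^*\ne\bot$, then its support contains every vertex of $\Delta$. For each $\kappa$, every $\nu\in\cP$ close enough to $\mu^*$ dominates $U_\kappa\mu^*$.
\end{lem}

\begin{proof}
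Choose $y\ne p$ in the support such that the first coordinate of $\pi y$ is a largest one. Consider the points $\tau y$, over all permutations $\tau$ that fix the first label, each repeated $j$ times. Their posterior lies in the support of $F\mu^*=\mu^*$. It tends to $e_1$ as $j\to\infty$, because $\pi y$ is not constant. Symmetry gives the other vertices.

If the second claim fails, there are $\nu_n\to\mu^*$ and convex $g_n$ with $\int g_n\,d\nu_n<\int g_n\,dU_\kappa\mu^*$. Subtracting an affine function, assume $g_n\ge0=g_n(p)$. Replace $g_n$ by the supremum of its supporting planes at points of the shrunken simplex. This does not raise the left side or change the right side. Rescale so that the steepest of these planes has slope one.

Now $g_n$ is $1$-Lipschitz. The shrunken simplex is at distance at least $c\kappa$ from the boundary of $\Delta$, so $\max_\Delta g_n\ge c\kappa$. A subsequence converges uniformly to a convex $g\ge0$ with $g(p)=0$, which is positive at some vertex and satisfies
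\[
\int g\,d\mu^*\le\int g\,dU_\kappa\mu^*\le(1-\kappa)\int g\,d\mu^*.
\]
Hence $g$ vanishes on the support of $\mu^*$, which contradicts the first claim.
\end{proof}

\subsection{The recursion across layers}

If the messages in layer $m$ have law $\rho_m$, a node of cohort $x$ has a posterior with law $F(\sum_la_l\rho_{x+l})$. An absent layer corresponds to $\rho_m=\bot$. One round of belief propagation on a tree thus acts by the increasing map
\[
(\cS\rho)_m=\sum_ja_j\,F\Big(\sum_la_l\,\rho_{m-j+l}\Big).
\]
The next lemma adapts the potential function argument for coupled codes (Kumar et al., 2014).

\begin{lem}
Let $(\rho_m)_{m\in\mathbb Z}$ be monotone. Suppose that for every $m$, either $\rho_m=\rho_{m-1}$ or $\dist(\rho_m,(\cS\rho)_m)\le\kappa$. Then
\[
\cB(\rho_{+\infty})\le\cB(\rho_{-\infty})+C_0(\kappa+\max_ja_j),
\]
where $C_0$ depends only on $K,\lambda,d$.
\end{lem}

\begin{proof}
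Put $D_m=\rho_{m+1}-\rho_m$ and $\xi_x=\sum_la_l\rho_{x+l}$. Then $\sum_m\|D_m\|\le1$, so the sums below converge absolutely. By Lemma 1(i)--(iii),
\[
\cI(\xi_{x+1})-\cI(\xi_x)\le d\,\cE(\top-F\xi_x,\xi_{x+1}-\xi_x).
\]
Summing over $x$ gives $\cI(\rho_{+\infty})-\cI(\rho_{-\infty})\le d\sum_m\cE(\top-(\cS\rho)_m,D_m)$. Since $\cE(D_m,D_m)\ge0$, the quantity $\frac12\cE(\top-\rho_m,\top-\rho_m)$ increases by at most $-\cE(\top-\rho_{m+1},D_m)$ from $m$ to $m+1$. Therefore
\[
\cB(\rho_{+\infty})-\cB(\rho_{-\infty})\le d\sum_m\cE\big(\rho_{m+1}-(\cS\rho)_m,\,D_m\big).
\]
If $D_m\neq0$, then $\rho_{m+1}$ is within $\kappa$ of $(\cS\rho)_{m+1}$. The sequence $F\xi_x$ is monotone, so the increment $(\cS\rho)_{m+1}-(\cS\rho)_m$ has size at most $\max_ja_j$. Lemma 1(ii) completes the proof.
\end{proof}

Reflecting the index $m$ amounts to reversing the profile, so the lemma also holds with left and right exchanged. From now on $d$ is regular. We fix $\kappa$ and $a_*$ so small that
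\begin{equation}
\cB(U_\kappa\mu^*)+C_0(\kappa+a_*)<\Phi(d)+\gamma,\qquad C_0a_*<\gamma,
\label{choice}
\end{equation}
and we assume $\max_ja_j\le a_*$.

\begin{lem}
For every $\delta>0$ there are $\ell_0$ and $t_0>0$ such that the following holds for every length $H$.
\begin{enumerate}
\item[(a)] Suppose $\rho_m\preceq(1-t_0)(\cS\rho)_m+t_0\top$ for $1\le m\le H$, and $\rho_m=\bot$ for $m>H$. Then each $\rho_m$ with $m\ge\ell_0$ is dominated by a law within $\delta$ of $\mu^*$.
\item[(b)] Suppose $\mu^*\ne\bot$ and $\rho_m\succeq U_\kappa\mu^*$ for $-w<m\le0$. Apply $\cS$ repeatedly to the entries $1,\ldots,H$, holding the others fixed. After $k_0(H,\delta)$ or more rounds, each entry with $\ell_0\le m\le H-\ell_0$ dominates a law within $\delta$ of $\mu^*$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix the value $\top$ for $m\le0$ and $\mu^*$ for $m>H$. Iterate $(1-t_0)\cS+t_0\top$ on the other entries, starting from $\top$. The iterates decrease to a sequence $\beta$. By induction, $\beta$ is nonincreasing in $m$ and dominates both $\rho$ and $\mu^*$. By (\ref{taylor}) it suffices to show that, for each $\delta'\in(0,\gamma)$, we have $v(\beta_{\ell_0})\le v^*+\delta'$ for all $H$ when $\ell_0$ is large and $t_0$ is small.

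If not, there is a sequence of such systems with $t_0\to0$ in which the last index with $v(\beta_m)>v^*+\delta'$ tends to infinity. Move that index to the origin and take a subsequential limit. The limit is monotone on $\mathbb Z$. It solves $\beta_m=(\cS\beta)_m$ up to some index, possibly infinite, and equals $\mu^*$ afterwards. So $\beta_{-\infty}$ and $\beta_{+\infty}$ are symmetric fixed points that dominate $\mu^*$, and
\[
v(\beta_{+\infty})\le v^*+\delta'\le v(\beta_{-\infty}).
\]
Lemma 2 gives $\beta_{+\infty}=\mu^*$ and $\cB(\beta_{-\infty})\ge\Phi(d)+\gamma$. The reflected form of Lemma 4 gives $\cB(\beta_{-\infty})\le\Phi(d)+C_0a_*$. This contradicts (\ref{choice}).

(b) We first work on the half-line, with the value $U_\kappa\mu^*$ fixed for $m\le0$. Iterate $U_\kappa\cS$ on $m\ge1$, starting from $\bot$. The iterates increase, stay below $U_\kappa\mu^*$, and are nonincreasing in $m$. Their limit tends, as $m\to\infty$, to a symmetric law $\nu\preceq\mu^*$ with $\nu=U_\kappa F\nu\preceq F\nu$. Lemma 4 and (\ref{choice}) give $\cB(\nu)<\Phi(d)+\gamma$. By Lemmas 1(iv) and 2, $F^j\nu$ increases to $\mu^*$.

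Now iterate $\cS$ itself from the same start. The limit $\underline\rho$ lies between $\nu$ and $\mu^*$ and solves $\underline\rho_m=(\cS\underline\rho)_m$ for $m\ge1$. Hence $\underline\rho_m\succeq F^j\nu$ for $m\ge jw$, and $\underline\rho_m\to\mu^*$. We can therefore choose $r\ge w$ and $k_1$ such that, after $k_1$ rounds, the entries in $(r-w,2r]$ are within $\delta$ of $\mu^*$. These entries depend only on updates at indices up to $2r+k_1w$. Take $\ell_0\ge2r+k_1w$.

Return to the given sequence. By monotonicity, if $H\ge\ell_0$, its entries in $(r-w,2r]$ dominate laws within $\delta$ of $\mu^*$ in every round from $k_1$ on. We may assume $\delta$ is so small that they then dominate $U_\kappa\mu^*$, by Lemma 3. The entries in $(r-w,r]$ can now serve as the boundary. Repeating the argument with successive shifts by $r$ covers all $m\le H-\ell_0$.
\end{proof}

\subsection{Testing and renewing the priors}

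In this subsection $\mu^*\ne\bot$. We first show that a small defect forces the beliefs to be close to the posterior, up to one permutation.

\begin{lem}
For every small $\epsilon_1>0$ there is $\eta>0$ with the following property. For each $x$ in an interval of at least two integers, let $P_x$ be the posterior of a uniform label given some observation, and let $b_x\in\Delta$ be a function of that observation. Suppose that the law of each $P_x$ is dominated by a law within $\eta$ of $\mu^*$. Suppose also that the defect (\ref{defect}) over this interval, with expectations in place of averages, is at most $3\eta$. Then there is one permutation $\tau$ such that, for all $x$, the law of $P_x$ is within $\epsilon_1$ of $\mu^*$ and $\E|b_x-\tau P_x|\le\epsilon_1$.
\end{lem}

\begin{proof}
Under $\mu^*$ we have $\E|\tau P-\tau'P|\ge c$ for $\tau\ne\tau'$. So it suffices to treat two consecutive indices. By compactness it suffices to treat a weak limit as $\eta\to0$.

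In such a limit put $B_x=b_x-p$ and $Q_x=P_x-p$. Then $\E B_xB_x^T=\sigma^2\Pi$, $C_x=\E B_xQ_x^T$, and the law of $P_x$ is dominated by $\mu^*$. Hence
\[
0\le\E\big|Q_x-\sigma^{-2}C_x^TB_x\big|^2=\E|Q_x|^2-\sigma^{-2}\|C_x\|^2\le(K-1)\sigma^2-\sigma^{-2}\|C_x\|^2 .
\]
Since $\langle C_x,C_{x+1}\rangle=(K-1)\sigma^4$, both inequalities are equalities at both indices, and $C_x=C_{x+1}$. Thus $P_x$ has law $\mu^*$, and $Q_x=O^TB_x$ with $O=\sigma^{-2}C_x$. Comparing second moments shows that $O$ is orthogonal on the range of $\Pi$, so $B_x=OQ_x$. By Lemma 3, $O$ maps each $e_q-p$ into $\Delta-p$. The vertices are the only points of largest norm in that set, so $O$ permutes them.
\end{proof}

We now fix the constants. Take $\epsilon_1$ so small that Lemma 6 applies and all laws within $\epsilon_1$ of $\mu^*$ dominate $U_\kappa\mu^*$. Take $\eta$ from Lemma 6. Then take $\delta\le\epsilon_1$ so small that the following two statements hold.
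\begin{itemize}
\item $F$ maps laws within $\delta$ of $\mu^*$ to laws within $\eta$ of $\mu^*$.
\item Exact posteriors have defect at most $\eta/2$ if each of their laws lies between two such images.
\end{itemize}
The second statement can be arranged by (\ref{taylor}), because $C_x=\Sigma_x$ for exact posteriors. Finally put $\ell=\ell_0+w$, $L=8\ell$ and $k=k_0(L,\delta)$, with $\ell_0$ and $k_0$ from Lemma 5.

Number the layers and cohorts relative to the current cut. The \emph{Poisson tree} on a set of layers has a root with a uniform label. In it, a node of cohort $x$ and label $q$ has a Poisson$(d\,a_{m-x}a_{m-y}\pi_{ql}/K)$ number of children of cohort $y$ and label $l$ through layer $m$.

The priors at the cut were computed from the layers up to $\ell$, and we allow them to depend on those layers in an arbitrary way. A \emph{state} is a family $\omega=(\omega_x)_{-w<x\le\ell}$, where $\omega_x$ is the law of a labelled tree rooted in cohort $x$, with a prior attached to each node of a cohort $\le0$. The only requirement is that erasing the priors gives the Poisson tree on layers $1,\ldots,\ell$. Since $\Delta$ is compact, the set of states is compact under local weak convergence.

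A state defines a tree $\cT_x(\omega)$ on layers $1,\ldots,2L$, rooted in cohort $x$. Start from a sample of $\omega_x$ if $x\le\ell$, and from a single node with a uniform label otherwise. Give every node children through layers $\ell+1,\ldots,2L$ by the Poisson rule. Whenever such a child belongs to a cohort $y\le\ell$, make it the root of an independent sample of $\omega_y$ conditioned on its label. Continue indefinitely. A ball of this tree involves finitely many samples, so expectations of bounded continuous local functions are continuous in $\omega$.

Let $\cD(\omega)$ be the defect of the priors, computed with expectations at the roots of these trees. For a rule $f$, let $\cD_f(\omega)$ be the defect of the priors that $f$ produces at the cut $L$. Both are continuous in $\omega$.

\begin{lem}[Renewal]
There is a finite set $\cR$ of rules such that, for every state with $\cD(\omega)\le3\eta$, some $f\in\cR$ has $\cD_f(\omega)<\eta$. For every such state the conclusion of Lemma 6 holds for the beliefs on $J$. The state $\omega_0$ whose priors are the true labels has $\cD(\omega_0)<\eta$.
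\end{lem}

\begin{proof}
Fix $\omega$ with $\cD(\omega)\le3\eta$. Restrict $\cT_x(\omega)$ to the component of the root in layers $1,\ldots,L+\ell$ and hide the labels. Let $P_x$ be the posterior of the root label given all that remains, priors included, and let $\mu_x\in\cP$ be its law. Put $\rho_m=\sum_ja_j\mu_{m-j}$ for $\ell<m\le L+\ell$, and $\rho_m=\bot$ for larger $m$.

We know nothing about the $\mu_x$ with $x\le\ell$. However, if $x>\ell$, then given the root label its subtrees form a Poisson process, and a subtree rooted in cohort $y$ is a copy of $\cT_y(\omega)$ conditioned on its label. Given the root label $q$, the posteriors of the children through layer $m$ therefore have intensity $d\,a_{m-x}(\pi b)_q\,\rho_m(db)$. Consequently
\begin{equation}
\mu_x=F\Big(\sum_la_l\rho_{x+l}\Big)\quad(x>\ell),\qquad \rho_m=(\cS\rho)_m\quad(\ell+w\le m\le L+\ell).
\label{exact}
\end{equation}
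These equations are exact, whatever the dependence in $\omega$.

By Lemma 5(a), each $\mu_x$ with $x\in J$ is dominated by a law within $\eta$ of $\mu^*$. The beliefs are functions of the unlabelled tree and its priors, so Lemma 6 applies. This proves the second assertion. It also shows that $\mu_x$ is within $\epsilon_1$ of $\mu^*$ for $x\in J$. Hence $\rho_m\succeq U_\kappa\mu^*$ for $4\ell-w<m\le4\ell$. Applying Lemma 5(b) from the cut $4\ell$ to the stationary sequence (\ref{exact}) gives
\begin{equation}
\rho_m\succeq U_\kappa\mu^*\qquad(L-w<m\le L).
\label{newseed}
\end{equation}

For a node $i$ of a cohort in $(L-w,L]$, consider the branches that leave $i$ through edges of layers $\le L$, and follow them through all layers $\le L+\ell$. Let $h_i^*$ be the posterior of $z_i$ given these unlabelled branches and their priors. Now take a root in a cohort of $L+J$, and consider its component in the layers $L+1,\ldots,2L$. The branches attached to distinct nodes of this component are disjoint. Given the labelled component they are independent, with laws that depend only on the cohort and label of the node to which they are attached.

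Thus belief propagation with the priors $h^*$ computes exact posteriors. Their laws are obtained by iterating $\cS$ from $\bot$ on the layers $L+1,\ldots,2L$, with the boundary values $\rho_m$ of (\ref{newseed}). Lemma 5(b) bounds these iterates from below. They increase with the number of rounds, so Lemma 5(a) bounds them from above. By the choice of $\delta$, the priors $h^*$ have defect at most $\eta/2$. The same two bounds prove the assertion about $\omega_0$. There the iterates dominate those with boundary $\top$, and they follow $\cS$ at all indices $m\ge w$.

The function $h^*_i$ need not be local, but it is a limit in probability of rules. Indeed, martingale convergence lets us truncate the branches at a finite depth. Finitely many shapes carry almost all of the probability. On each shape, a measurable $\Delta$-valued function of the priors can be approximated in $L^1$ by a continuous one, and then by a Bernstein polynomial averaged over the symmetries of the shape. A belief is a continuous function of finitely many priors, so some rule $f$ has $\cD_f(\omega)<\eta$.

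The open sets $\{\omega:\cD_f(\omega)<\eta\}$ therefore cover the compact set $\{\omega:\cD(\omega)\le3\eta\}$. A finite subcover gives $\cR$.
\end{proof}

The last lemma transfers this to the finite network, with a summable failure probability. We regard the network as the first $M$ layers of an infinite one. Let $\cF_t$ be generated by the labels of cohorts $\le t$ and by the working and reserved edges of layers $\le t$. From here on, constants may depend on all the fixed parameters.

\begin{lem}
Fix $\zeta>0$ and finitely many bounded continuous local functions $\phi$ of a rooted labelled network with priors. There is $C$ such that the following holds for all large $s$ and all $\cF_{s+\ell}$-measurable priors at the cut $s$. With probability at least $1-C/n_s$, there is a state $\omega$ such that, for each $\phi$ and each $1\le x\le2L$, the average of $\phi$ over cohort $s+x$ is within $\zeta$ of $\E\phi(\cT_x(\omega))$. Here $\phi$ is evaluated on the working edges of layers $s+1,\ldots,s+2L$. If the priors are the true labels, one can take $\omega=\omega_0$.
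\end{lem}

\begin{proof}
We may assume that each $\phi$ is constant on balls with more than $R$ edges. The error in doing so is controlled by the indicator of such balls. This indicator is itself a function of that kind, and for large $R$ its mean is small and does not depend on $\omega$.

For such a function, changing one edge or one label changes $\sum_i\phi(i)$ by a bounded amount, since an affected root is joined to the change by a short path through nodes of degree at most $R$. Generate the edges by thinning Poisson variables with means $\theta_i^{(m)}\theta_j^{(m)}\pi_{\max}$. The Efron--Stein inequality then bounds the variance of each cohort average, given $\cF_{s+\ell}$, by $C/n_s$.

Call the layers $s+1,\ldots,s+\ell$ old. By (\ref{growth}), and because a vanishing fraction of edges is reserved, the old network without priors converges locally to the Poisson tree. The same variance bound applies to it. So, with probability $1-C/n_s$, its empirical neighborhood laws lie in any prescribed neighborhood of the Poisson tree laws.

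It remains to show that, if this neighborhood is small and $s$ is large, the conditional means given $\cF_{s+\ell}$ are within $\zeta/2$ of those of some state. Otherwise there is a sequence of deterministic old networks with priors that violates the claim, and whose laws without priors converge to the Poisson tree laws. Along a subsequence the laws with priors converge to a state $\omega$.

Explore the neighborhood of a uniform node in such a network. The edges of the later layers follow the Poisson rule in the limit. An edge that enters an old cohort ends at a node which is uniform given its label, so the old neighborhood of that node is asymptotically an independent sample of $\omega$ conditioned on the label. The neighborhood sizes are tight, so collisions have vanishing probability. The explored network thus converges to $\cT_x(\omega)$, which is a contradiction. If the priors are the true labels, the limiting state is necessarily $\omega_0$.
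\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}[Proof of (a)]
Assume $\mu^*\ne\bot$. Apply Lemma 8 to the entries of $(b_i-p)(b_i-p)^T$ and $(b_i-p)(e_{z_i}-p)^T$, both for the given priors and for their images under every $f\in\cR$. Include also, for every permutation $\tau$, the probability that Step 4 assigns to $\tau(z_i)$. Take $\zeta\le\epsilon_1$ so small that the defects are approximated within $\eta/2$.

A candidate at the cut $s$ is computed from layers $\le s+\ell$, so Lemma 8 applies to it. Its beliefs do not use the reserved edges inside the range $s+J$. Given the labels, those edges are independent Poisson variables with total mean of order $n_s^{1/2}$. By Bernstein's inequality, the estimates from (\ref{reserve}) are accurate to $\min(\eta/2,\epsilon_1)$ except with probability $C\exp(-cn_s^{1/2})$. Call a cut \emph{good} for a run if both approximations hold for all of its candidates. There are at most $|\cR|$ of them, so a cut fails to be good with probability at most $C/n_s$.

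Consider the run started from the true labels. By (\ref{growth}) we can fix $s_0$ so that all of its cuts are good with probability at least $1-\epsilon_1$. On this event its first candidate passes, since $\cD(\omega_0)<\eta$. Suppose a candidate is kept at the cut $s$. Its estimated defect is at most $2\eta$, so the state given by Lemma 8 has $\cD(\omega)\le3\eta$. By Lemma 7 some $f\in\cR$ has $\cD_f(\omega)<\eta$. The corresponding candidate at $s+L$ has defect at most $3\eta/2$ and estimated defect at most $2\eta$, so it passes. Hence this run is never abandoned. The same holds for the runs of Step 3.

The retained runs may have started from wrong labels. But the number of runs is a constant, so we can fix $s_1$ such that, with probability at least $1-\epsilon_1$, all cuts $s\ge s_1$ are good for all runs. At each such cut the kept candidate has a state with $\cD(\omega)\le3\eta$. Lemmas 6 and 7 then give a permutation $\tau_s$ with
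\[
\|C_x-\sigma^2\tau_s\Pi\|\le C\epsilon_1\qquad(x\in s+J).
\]
The weights $\psi_q(b)$ of Step 4 satisfy $\sum_q\psi_q(b)b_q\ge\max_qb_q-\epsilon_1\log K$. So on the tree
\[
\E\,\psi_{\tau_s(z)}(b)=\E\sum_q\psi_q(b)(\tau_sP)_q\ge\alpha^*(d)-C\epsilon_1,
\]
and the same bound holds for the average over each cohort of $s+J$. In these two displays $C$ depends only on $K$.

The reserved edges across the boundaries between ranges are used only in Step 3. After enlarging $s_1$, all estimates across boundaries beyond $s_1$ are accurate to $\epsilon_1$ with probability at least $1-\epsilon_1$. Now $\langle\tau\Pi,\tau'\Pi\rangle$ equals $K-1$ if $\tau=\tau'$ and is at most $K-3$ otherwise. So for small $\epsilon_1$, Step 3 makes all the $\tau_s$ with $s\ge s_1$ equal.

These ranges omit a bounded number of cohorts. Those cohorts contain $o(N)$ nodes, because $n_M/N\to0$ by (\ref{growth}). The limiting accuracy is therefore at least $\alpha^*(d)-C\epsilon_1$, with $C$ depending only on $K$. Taking $\epsilon_1$ small proves (a).
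\end{proof}

\begin{proof}[Proof of (b)]
We cut the network into segments, and control the lost information by revealing a few labels, a device due to Montanari (2008). Fix $\delta>0$, take $\ell_0$ and $t_0$ from Lemma 5, and let $H$ be large. Form $G'$ by alternately keeping $H$ layers and deleting $w$ layers. Let $X$ consist of the deleted layers and the permutation that attains the maximum in the accuracy. We may assume that the estimator is deterministic.

The divergence of Poisson$(\theta\pi_{ql})$ from Poisson$(\theta)$ is at most $C\theta$. With (\ref{growth}), this gives
\[
I(z;X\mid G')\le CNw/H+o(N).
\]
Let $Y_t$ reveal each label independently with probability $t$, and let $Y_t^{-i}$ omit node $i$. Differentiating in each revealing probability gives
\[
-\frac{d}{dt}I(z;X\mid G',Y_t)=\sum_iI(z_i;X\mid G',Y_t^{-i}).
\]
So for some $t\le t_0$ the right side is at most $CNw/(Ht_0)+o(N)$. The permuted estimator is a function of $(G',X)$. By Pinsker's inequality, and since raising $t$ adds information,
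\begin{equation}
\acc(\hat z)\le\frac1N\sum_i\E\max_q\mathbb P(z_i=q\mid G',Y_{t_0}^{-i})+C\sqrt{\frac w{Ht_0}}+o(1).
\label{converse}
\end{equation}

For a given $i$, reveal also all labels at distance at least $r$ from $i$ in $G'$. The ball around $i$ stays in one segment and converges to its Poisson tree. Given the revealed labels, the posterior of the remaining labels is the posterior on that tree, multiplied by the exponential factors of the Poisson likelihood. The rows of $\pi$ have equal sums and the label frequencies in each cohort tend to $1/K$. So these factors are asymptotically independent of the remaining labels, as in Mossel et al.\ (2015).

The laws of the messages on the tree are obtained by iterating $(1-t_0)\cS+t_0\top$ from $\top$, with $\bot$ outside the segment. As $r\to\infty$ they decrease to a sequence that satisfies the hypothesis of Lemma 5(a). This covers all but a fraction $O((\ell_0+w)/H)+o(1)$ of the nodes. For these nodes the term in (\ref{converse}) is asymptotically at most
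\[
\sup\Big\{\int\max_qy_q\,(F\nu)(dy):\dist(\nu,\mu^*)\le\delta\Big\}.
\]
Let $M\to\infty$, then $H\to\infty$, and then $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
We have $\cE(\bot,\nu)=0$ for all $\nu\in\cP$, so $\cB_d(\bot)=d\,\cE(\top,\top)/2$. Also $\Phi$ is concave with $\Phi(0)=0$. Thus $\Phi(d)<\cB_d(\bot)$ for all $d>d_*$. For regular $d>d_*$ this gives $\mu^*\ne\bot$, and so $\alpha^*(d)>1/K$. For regular $d<d_*$, (\ref{slope}) gives $\cE(\mu^*,\mu^*)=0$. By strict convexity of $\Lambda$ and symmetry this forces $\mu^*=\bot$, and so $\alpha^*(d)=1/K$.

Deleting edges at random lowers $d$ and preserves the model. The first two claims therefore follow from Theorem 1, applied at a regular degree between $d$ and $d_*$.

Lemma 1(iv) applied to $\top$ gives $\Phi(d)\le\cI_d(\top)\le\log K$. This proves the bound on $d_*$. By concavity $\Phi'(d)\le\Phi(d)/d$, so (\ref{slope}) gives
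\[
\cE(\top,\top)-\cE(\mu^*,\mu^*)\le\frac{2\log K}{d}.
\]
Let $b,y$ be independent with law $\mu^*$, and put $t=b^Ty$. Then $\E[t\mid b]=1/K$ and $t\le\max_qb_q$. The function $\Lambda(1-\lambda+K\lambda t)$ has second derivative at least $K^2\lambda^2/\pi_{\max}$ on $[0,1]$. Its expectation is $\cE(\mu^*,\mu^*)$, and the expectation of its chord is $\cE(\top,\top)$. The left side above is therefore at least
\[
\frac{K^2\lambda^2}{2\pi_{\max}}\,\E[t(1-t)]\ge\frac{K\lambda^2}{2\pi_{\max}}\{1-\alpha^*(d)\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
We use the cumulant method of Schramm and Wein (2022). For a triple $e=(u,u',m)$ with $u<u'$, write $\theta_e=\theta_u^{(m)}\theta_{u'}^{(m)}$, $s_e=s_{uu'}$ and $r_e=\theta_e(1+\lambda s_e)$. Then $\E[f\mid z]=g(r)$ for a polynomial $g$ of degree at most $D$. For a multiset $\beta$ of triples, let $c_\beta$ be the joint cumulant of $s_{ij}$ and $(s_e)_{e\in\beta}$. The cumulant expansion and Parseval's identity for Charlier polynomials give
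\[
\E[fs_{ij}]=\sum_{1\le|\beta|\le D}\frac{(\lambda\theta)^\beta c_\beta}{\beta!}\,\E\,\partial^\beta g(r),\qquad
\E[f^2\mid z]=\sum_\beta\frac{r^\beta}{\beta!}\{\partial^\beta g(r)\}^2 .
\]
Since $r_e\ge\pi_{\min}\theta_e$, the inequalities of Jensen and Cauchy--Schwarz yield
\begin{equation}
(\E[fs_{ij}])^2\le\E f^2\sum_{1\le|\beta|\le D}c_\beta^2\prod_{e\in\beta}\frac{\lambda^2\theta_e}{\pi_{\min}}.
\label{cumulant}
\end{equation}

Consider the multigraph formed by $\beta$ and one extra edge $ij$. If its edges split into two nonempty sets that share at most one node, the two families of variables are independent by the symmetry of the labels, and $c_\beta=0$. Otherwise the multigraph has an ear decomposition. That is, it is built from the edge $ij$ by successively attaching $t\le D$ paths, each with both ends in the part already built. All of its nodes lie in cohorts numbered at least $2x-wD\ge x$.

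Cutting at the ends of these paths divides the multigraph into at most $3t$ chains whose inner nodes have degree two. A product of the variables $s_e$ has mean zero if some node occurs in it exactly once. So only partitions into unions of chains contribute to the moment formula for $c_\beta$. Averaging over the inner nodes of a chain replaces it by one factor of absolute value at most $K$, because $\E[s_{uu'}s_{u'u''}\mid z_u,z_{u''}]=s_{uu''}$. The coefficients in the moment formula have absolute sum at most $(3t)^{3t}$. Hence $|c_\beta|\le(3KD)^{3t}$.

The sum of $\theta_e$ over the triples containing a given node is at most $d$. For a given pair of nodes in cohorts numbered at least $x$, it is at most $d/(a_0n_x)$. So the paths between two given ends have total weight in (\ref{cumulant}) at most
\[
\frac1{a_0n_x}\sum_{l\ge1}\Big(\frac{d\lambda^2}{\pi_{\min}}\Big)^l\le\frac C{n_x}.
\]
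Each path has at most $(D+1)^2$ choices of ends. The sum in (\ref{cumulant}) is thus at most $\sum_{t\ge1}(CD^8/n_x)^t$. This proves the theorem when $CD^8/n_x\le1/2$. In the remaining case the claim follows from $\E s_{ij}^2=K-1$, after enlarging $C$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abbe, E., Baccelli, F. and Sankararaman, A. (2021). Community detection on Euclidean random graphs. \emph{Information and Inference} 10.
\item Abbe, E. and Sandon, C. (2018). Proof of the achievability conjectures for the general stochastic block model. \emph{Communications on Pure and Applied Mathematics} 71.
\item Agterberg, J., Lubberts, Z. and Arroyo, J. (2022). Joint spectral clustering in multilayer degree-corrected stochastic blockmodels. arXiv:2212.05053.
\item Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. \emph{COLT}.
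\item Barbier, J., Dia, M., Macris, N., Krzakala, F. and Zdeborov\'a, L. (2018). Rank-one matrix estimation: analysis of algorithmic and information theoretic limits by the spatial coupling method. arXiv:1812.02537.
\item Chen, Y., Kamath, G., Suh, C. and Tse, D. (2016). Community recovery in graphs with locality. \emph{ICML}.
\item Chin, B., Mossel, E., Sohn, Y. and Wein, A. S. (2025). Stochastic block models with many communities and the Kesten--Stigum bound. \emph{COLT}.
\item Coja-Oghlan, A., Krzakala, F., Perkins, W. and Zdeborov\'a, L. (2018). Information-theoretic thresholds from the cavity method. \emph{Advances in Mathematics} 333.
\item Decelle, A., Krzakala, F., Moore, C. and Zdeborov\'a, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Physical Review E} 84.
\item Gaudio, J., Niu, X. and Wei, E. (2024). Exact community recovery in the geometric SBM. \emph{SODA}.
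\item Gong, S., Huang, D. and Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
\item Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}.
\item Iyengar, A. R., Siegel, P. H., Urbanke, R. and Wolf, J. K. (2013). Windowed decoding of spatially coupled codes. \emph{IEEE Transactions on Information Theory} 59.
\item Kudekar, S., Richardson, T. and Urbanke, R. (2013). Spatially coupled ensembles universally achieve capacity under belief propagation. \emph{IEEE Transactions on Information Theory} 59.
\item Kumar, S., Young, A. J., Macris, N. and Pfister, H. D. (2014). Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels. \emph{IEEE Transactions on Information Theory} 60.
\item Lei, J., Zhang, A. R. and Zhu, Z. (2023). Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.
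\item Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications} 19.
\item Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probability Theory and Related Fields} 162.
\item Paul, S. and Chen, Y. (2016). Null models and community detection in multi-layer networks. arXiv:1608.00623.
\item Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics} 50.
\item Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. \emph{STOC}.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36.
\end{list}}

\end{document}
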